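\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}

\title{Spurious local minima of generalized Rayleigh-quotients: A sharp rank threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlike the classical Rayleigh-quotient, the generalized Rayleigh-quotient $\rho_A(P_1,\dots,P_r)=\tr(A(P_1\otimes\dots\otimes P_r))$ on a product of complex Grassmannians can have local minima which are not global. We determine the rank of a positive semidefinite matrix $A$ at which they appear. Let $k_0$ be the largest rank for which $\rho_A$ always has a zero. For generic $A$ of rank $k\le k_0$, we prove that every critical point is a global minimizer or has at least $k_0-k+1$ directions of negative curvature. For $k>k_0$ and $r\ge3$, non-global local minima occur on an open set of matrices, whatever the ranks and sizes of the projectors. If each projector has rank at most half its size, then this also holds for $r=2$, the threshold $k_0$ is given by a dimension count, and rank $k_0+1$ already admits exponentially many non-global minima. Over the real numbers the threshold is different.
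\end{abstract}

\begin{keywords}
Riemannian optimization, Grassmann manifold, Rayleigh-quotient, spurious local minimum, Morse index, product subspace.
\end{keywords}

\begin{AMS}
14M15, 15A69, 58E05, 65K10, 90C26
\end{AMS}

\section{Introduction}
This paper studies the local minimizers of an optimization task which Curtef, Dirr and Helmke \cite{cdh} proposed as a common framework for tensor approximation, entanglement measures and subspace clustering.

To describe it, fix $r\geq 2$ and integers $1\le m_j<n_j$ for $j=1,\dots,r$. Let $\mathrm{Gr}_{m,n}$ be the manifold of Hermitian projectors of rank $m$ on $\C^n$, and put $\mathcal M:=\mathrm{Gr}_{m_1,n_1}\times\dots\times\mathrm{Gr}_{m_r,n_r}$ and
\[
N:=n_1\cdots n_r,\qquad M:=m_1\cdots m_r,\qquad d:=\dim_\C\mathcal M=\sum_{j=1}^r m_j(n_j-m_j).
\]
The \emph{generalized Rayleigh-quotient} of a Hermitian $N\times N$ matrix $A$ is
\begin{equation}
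\rho_A:\mathcal M\to\R,\qquad \rho_A(P_1,\dots,P_r):=\tr\big(A(P_1\otimes\dots\otimes P_r)\big).
\end{equation}
With a single factor, every local extremum is global. With two factors this is no longer true \cite[Example 3.1]{cdh}, so local methods may get trapped. We ask how large the rank of $A$ must be for this to happen. Since a shift of $A$ only adds a constant to $\rho_A$, we assume $A\succeq0$ and consider minimization. Maximization is covered by passing to $\lambda_{\max}(A)I-A$.

A local minimizer is \emph{spurious} if it is not global. In the spirit of \cite{vbb}, a \emph{spurious valley} is a connected component of a sublevel set $\{\rho_A\le\gamma\}$ which contains no global minimizer. Every strict spurious local minimizer forms such a valley. We define the \emph{critical rank} $k_0$ as the largest $k\geq0$ such that $\min\rho_A=0$ for all $A\succeq0$ of rank at most $k$. Equivalently, $k_0$ is the largest $k$ such that every subspace of $\C^N$ of codimension $k$ contains a tensor product of subspaces of dimensions $m_1,\dots,m_r$.

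Our answer is that spurious valleys appear exactly when the existence of a zero is no longer guaranteed:

\smallskip
(i) If $\rank A\le k_0$, then $\rho_A$ has no spurious valley. For generic $A$ of rank $k\le k_0$, every critical point other than a global minimizer has Morse index at least $k_0-k+1$, and the gradient flow finds a global minimizer from almost every starting point (Theorem \ref{index}, Corollaries \ref{novalley} and \ref{flow}).

(ii) If $k>k_0$ and $r\ge3$, then an open set of matrices of rank at most $k$ has spurious valleys (Theorem \ref{main}). No condition on the $m_j$ and $n_j$ is needed.

(iii) Suppose that
\begin{equation}\label{half}
2m_j\le n_j\quad\text{for all } j.
\end{equation}
Then (ii) also holds for $r=2$, and $k_0=\lfloor d/M\rfloor$. At rank $k_0+1$ there can be exponentially many non-degenerate spurious minimizers (Theorem \ref{many}). For $r$ qubits, i.e.\ $m_j=1$ and $n_j=2$, there are none up to rank $r$, and there can be $r!-1$ at rank $r+1$.

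(iv) The complex structure is essential. For rank-one projectors and $r\ge3$, the threshold is $\sum_j(n_j-1)$ over $\C$, but $\max_j(n_j-1)$ over $\R$ (Proposition \ref{real}).

\smallskip
In the two-qubit example of \cite{cdh}, the matrix $\lambda_{\max}(A)I-A$ has rank $3=k_0+1$, which is therefore the smallest possible. For $r=2$ without \eqref{half}, statement (i) holds but (ii) can fail (Example \ref{svd}). We do not determine the exact threshold in that case.

The existence of zeros has been studied before. The equality $k_0=d$ for $m_j=1$ is the theorem of Wallach \cite{wal} and Parthasarathy \cite{par} on completely entangled subspaces. Chen, Xu and Ye \cite[Theorem 1.4]{cxy} settled the case where all pairs $(m_j,n_j)$ coincide. For $r=2$ the problem is one about subrepresentations of Kronecker quivers, see Schofield \cite{sch} and Reineke \cite{rei}. These works do not address local minimizers.

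In non-convex optimization, generic rank thresholds are known for the Burer--Monteiro method \cite{bvb,ww}, where the rank is that of the variable. A threshold in the rank of the cost matrix, for quadratic objectives on products of spheres, appears in \cite{cost}. For linear networks, a surjective parametrization excludes spurious minima of convex losses, see \cite{tkb}. We are not aware of a result of this type for $\rho_A$.

Our starting point for (i) is Bott's proof of the Lefschetz theorem \cite{bott}, which compares the Hessian in the directions $Z$ and $\mathrm iZ$. For $m_j=1$ this argument gives (i) at once. For projectors of higher rank, the curvature term in the Hessian is only semidefinite, and flat spurious minima do occur for special $A$ (Example \ref{flat}). The main step is to show that, if they occurred on an open set of matrices, then a generic matrix of rank $k_0$ would have no zero. For (ii) we lower the function by a cubic term which the Hessian does not see, an idea going back to Kuiper's work on tight immersions \cite{kui}.

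Section 2 provides local formulas for $\rho_A$ and the facts we need about $k_0$. Section 3 treats ranks up to $k_0$ and Section 4 treats ranks beyond $k_0$. The Appendix contains an auxiliary dimension count.

\section{Preliminaries}

\subsection{Local coordinates, gradient and Hessian}
A matrix $A\succeq0$ of rank at most $k$ can be written as $A=\sum_{s=1}^k t_st_s^\dagger$. We regard $t_1,\dots,t_k$ as the \emph{slices} of a tensor
\[
T\in\mathcal T:=\C^{k\times n_1\times\dots\times n_r}
\]
with modes $0,1,\dots,r$, and write $\rho_T:=\rho_A$. A property is \emph{generic} if it holds outside a proper real algebraic subset. For matrices of rank at most $k$, the words ``generic'' and ``open'' refer to $T$. We denote the mode-$j$ unfolding by $T_{(j)}$, so that $(T\times_jX)_{(j)}=XT_{(j)}$, and abbreviate $T\cdot(X_j)_j:=T\times_1X_1\cdots\times_rX_r$. With the Frobenius norm, $\rho_T(P)=\|T\cdot P\|^2$.

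Put $c_j:=n_j-m_j$. Given $P\in\mathcal M$, choose unitary matrices $[U_j\;V_j]$ with $P_j=U_jU_j^\dagger$. Multiplying $T$ in each mode $j\geq 1$ by either $U_j^\dagger$ or $V_j^\dagger$ splits it into $2^r$ \emph{blocks}, which can be prescribed independently. The block
\[
S:=T\cdot(U_j^\dagger)_j\in\mathcal C:=\C^{k\times m_1\times\dots\times m_r}
\]
is the \emph{core} of $T$ at $P$. Let $B_j$ be the block with $V_j^\dagger$ in mode $j$ only, and let $Q_{ij}$ be the block with $V_i^\dagger,V_j^\dagger$ in modes $i,j$ only. We identify $B_j$ with its mode-$j$ unfolding, a matrix of size $c_j\times(kM/m_j)$, and denote the space of all tuples $B=(B_1,\dots,B_r)$ by $\mathcal B$.

For $Z\in\mathcal Z:=\bigoplus_j\C^{m_j\times c_j}$, let $P_j(Z)$ be the projector onto $\ran(U_j+V_jZ_j^\dagger)$. This defines a chart around $P$. Put
\begin{equation}\label{F}
F(Z):=T\cdot(U_j^\dagger+Z_jV_j^\dagger)_j=S+\mu_B(Z)+q(Z)+O(\|Z\|^3),
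\end{equation}
where
\[
\mu_B(Z):=\sum_jB_j\times_jZ_j,\qquad q(Z):=\sum_{i<j}Q_{ij}\times_iZ_i\times_jZ_j.
\]
The core at $P(Z)$ is $F(Z)\cdot((I+Z_jZ_j^\dagger)^{-1/2})_j$, and so
\begin{equation}\label{chart}
\rho_T(P(Z))=\big\|F(Z)\cdot\big((I+Z_jZ_j^\dagger)^{-1/2}\big)_j\big\|^2\le\|F(Z)\|^2.
\end{equation}
The adjoint of $\mu_B:\mathcal Z\to\mathcal C$ is $\mu_B^*S=(S_{(j)}B_j^\dagger)_j$. We also need the subspace
\[
\mathcal N_S:=\{Z\in\mathcal Z\;|\;Z_j^\dagger S_{(j)}=0\text{ for all }j\}
\]
and its orthogonal complement
\begin{equation}\label{Nperp}
\mathcal N_S^\perp=\{Z\;|\;\ran Z_j\subset\ran S_{(j)}\text{ for all }j\}=\{\mu_{B'}^*S\;|\;B'\in\mathcal B\}.
\end{equation}

\begin{lem}\label{hess}
In the above chart, the gradient of $\rho_T$ at $Z=0$ is $2\mu_B^*S$ and the Hessian form is $2H$, where
\begin{equation}\label{H}
H(Z)=\|\mu_B(Z)\|^2+2\operatorname{Re}\langle S,q(Z)\rangle-\sum_j\|Z_j^\dagger S_{(j)}\|^2.
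\end{equation}
The number of negative eigenvalues of $H$ is at least
\begin{equation}\label{nu}
\nu:=\dim_\C\ker\mu_B-\dim_\C(\ker\mu_B\cap\mathcal N_S).
\end{equation}
\end{lem}
\begin{proof}
The first statement follows by inserting \eqref{F} into \eqref{chart}. Let $E$ be a complex complement of $\ker\mu_B\cap\mathcal N_S$ in $\ker\mu_B$. Since $q(\mathrm iZ)=-q(Z)$, we have $H(Z)+H(\mathrm iZ)<0$ for $0\ne Z\in E$. Hence a real subspace $E_+\subset E$ on which $H\ge0$ satisfies $E_+\cap\mathrm iE_+=0$. It follows that $\dim_\R E_+\le\nu$, whereas $\dim_\R E=2\nu$.
\end{proof}

For $a=(a_1,\dots,a_r)$, let $\mathcal R_a\subset\mathcal C$ be the set of cores of \emph{multilinear rank} $a$, i.e.\ with $\rank S_{(j)}=a_j$ for $j=1,\dots,r$. Via $S_j:=\ran S_{(j)}$, it is a Zariski open subset of the vector bundle with fibers $\C^k\otimes S_1\otimes\dots\otimes S_r$ over a product of Grassmannians. If non-empty, it is thus a smooth irreducible locally closed subvariety of $\mathcal C$, and
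\begin{equation}\label{dimR}
\dim_\C\mathcal R_a=ka_1\cdots a_r+\sum_ja_j(m_j-a_j).
\end{equation}

\subsection{The critical rank}
Let $\Pi\in\mathcal M$ be the tuple of standard projectors, for which $[U_j\;V_j]=I$. Let $\mathcal L\subset\mathcal T$ be the subspace of tensors whose core at $\Pi$ vanishes. Put
\[
\mathcal Y:=\{T\in\mathcal T\;|\;\min\rho_T=0\},\qquad e_k:=\min_{B\in\mathcal B}\dim_\C\ker\mu_B^*.
\]

\begin{lem}\label{Y}
The set $\mathcal Y$ is an irreducible closed subvariety of $\mathcal T$ of codimension $e_k$. In particular, $k\le k_0$ if and only if $\mu_B$ is surjective for generic $B$.
\end{lem}
\begin{proof}
We have $T\in\mathcal Y$ if and only if $T\cdot(X_j)_j=0$ for some $X_j\in\C^{m_j\times n_j}$ of rank $m_j$. This is a Zariski closed condition on $T$ and the row spaces of the $X_j$. As Grassmannians are projective, $\mathcal Y$ is closed. Moreover, $\mathcal Y$ is the image of the action map $\mathcal G\times\mathcal L\to\mathcal T$, where $\mathcal G:=\prod_j\mathrm{GL}_{n_j}(\C)$, so it is irreducible. The differential of this map at $(I,T)$ has range $\mathcal L\oplus\ran\mu_B$. By equivariance, its generic corank is $e_k$.
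\end{proof}

Thus $k\le k_0$ is decided by the rank of a single $kM\times d$ matrix with generic parameters, and $k_0\le d/M$. The following auxiliary statement is proved in the Appendix.

\begin{prop}\label{maxrank}
If \eqref{half} holds, then $\mu_B$ is injective or surjective for generic $B$. Consequently, $k_0=\lfloor d/M\rfloor$.
\end{prop}

\subsection{Spurious valleys}
\begin{lem}\label{valley}
The set of all $T$ for which $\rho_T$ has a spurious valley is open. For each such $T$ there is a spurious local minimizer.
\end{lem}
\begin{proof}
We claim that $\rho_T$ has a spurious valley if and only if some open set $\emptyset\neq\mathcal U\subsetneq\mathcal M$ satisfies
\begin{equation}\label{trap}
\min_{\partial\mathcal U}\rho_T>\min_{\overline{\mathcal U}}\rho_T>\min_{\mathcal M}\rho_T.
\end{equation}
A sublevel set is compact and semialgebraic, so it has finitely many components. Given a spurious valley, take a neighborhood $\mathcal U$ whose closure misses the other components. Conversely, assume \eqref{trap} and let $P$ minimize $\rho_T$ on $\overline{\mathcal U}$. The component of $\{\rho_T\le\rho_T(P)\}$ through $P$ misses $\partial\mathcal U$, so it lies in $\mathcal U$ and is a spurious valley. Finally, \eqref{trap} is an open condition on $T$, and $P$ is a spurious local minimizer.
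\end{proof}

\section{The generalized Rayleigh-quotient up to the critical rank}

\subsection{The index of critical points}
We begin with a constraint on the solutions of the critical point equation $\mu_B^*S=0$.

\begin{lem}\label{transv}
Let $k\le k_0$, $0\ne S\in\mathcal R_a$ and $\mu_B^*S=0$. Then $\mu_B^*(\mathrm T_S\mathcal R_a)$ is a subspace of $\mathcal N_S^\perp$ of complex codimension greater than $k_0-k$.
\end{lem}
\begin{proof}
By \eqref{Nperp}, the spaces $\mathcal N_{S'}^\perp$ form a smooth vector bundle over $\mathcal R_a$, and $S'\mapsto\mu_B^*S'$ is a section of it. This section vanishes at $S$, so its derivative $\mu_B^*|_{\mathrm T_S\mathcal R_a}$ takes values in $\mathcal N_S^\perp$.

Suppose that the codimension is at most $k_0-k$. We pass to tensors with $k_0$ slices, marked by a tilde. Extend $S$ by zero slices to $\widetilde S\in\widetilde{\mathcal R}_a$, and extend $B$ to $\widetilde B$ by slices yet to be chosen. Then $\mathcal N_{\widetilde S}=\mathcal N_S$ and $\mu_{\widetilde B}^*\widetilde S=0$. The tangent space of $\widetilde{\mathcal R}_a$ at $\widetilde S$ contains $\mathrm T_S\mathcal R_a$, on which $\mu_{\widetilde B}^*=\mu_B^*$. For $k<s\le k_0$ and nonzero $x_j\in\ran S_{(j)}$, it also contains $\mathrm e_s\otimes x_1\otimes\dots\otimes x_r$, and
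\[
\mu_{\widetilde B}^*(\mathrm e_s\otimes x_1\otimes\dots\otimes x_r)=(x_jw_j^\dagger)_j.
\]
The vectors $w_j\in\C^{c_j}$ depend only on the $x_i$ and on the $s$-th slice of $\widetilde B$, and the choice of this slice gives them arbitrary values. Tuples of the form $(x_jw_j^\dagger)_j$ span $\mathcal N_S^\perp$. Each new slice can therefore be chosen to enlarge the range of the derivative, until this range is all of $\mathcal N_S^\perp$.

With this choice, the section $\mu_{\widetilde B}^*$ has a transversal zero at $\widetilde S$. By the implicit function theorem, $\mu_{B'}^*$ has a zero on $\widetilde{\mathcal R}_a$ for every $B'$ near $\widetilde B$. Since $0\notin\widetilde{\mathcal R}_a$, none of these maps $\mu_{B'}$ is surjective. This contradicts Lemma \ref{Y} for the rank $k_0$.
\end{proof}

\begin{thm}\label{index}
Let $1\le k\le k_0$. For generic $T\in\mathcal T$, the Hessian of $\rho_T$ has at least $k_0-k+1$ negative eigenvalues at every critical point which is not a global minimizer. In particular, every local minimizer is global.
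\end{thm}
\begin{proof}
Call a critical point \emph{bad} if $S\ne0$ and $\nu\le k_0-k$, with $\nu$ as in \eqref{nu}. The tensors having a bad critical point form a semialgebraic set. By Lemma \ref{hess}, it suffices to show that this set has empty interior.

Assume the contrary. By semialgebraic choice and $C^1$ cell decomposition \cite[Chapters 6 and 7]{vdd}, there are a non-empty open set $\mathcal O\subset\mathcal T$ and a $C^1$ map $T\mapsto P^T$ on $\mathcal O$ such that $P^T$ is a bad critical point of $\rho_T$ whose core has a constant multilinear rank $a\neq0$.

\smallskip
\emph{Step 1: We may assume that, for some $T\in\mathcal O$, the null space of the Hessian at $P^T$ is contained in $\ker\mu_B$.}
For real $t\ne0$, let $\Lambda_t(T)$ arise from $T$ by multiplying its core at $P^T$ by $t$ and its blocks $Q_{ij}$ at $P^T$ by $t^2$. This operation depends only on the projectors $P^T_j$. It is $C^1$ in $T$ and polynomial in $t$, and $\Lambda_1=\mathrm{id}$. The point $P^T$ is a bad critical point for $\Lambda_t(T)$, with the same $a$.

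Fix $T^0\in\mathcal O$. The form \eqref{H} of $\Lambda_t(T^0)$ at $P^{T^0}$ is
\[
H_t(Z)=\|\mu_B(Z)\|^2+2t^3\operatorname{Re}\langle S,q(Z)\rangle-t^2\sum_j\|Z_j^\dagger S_{(j)}\|^2.
\]
For $Z\in\mathcal N_S$ we have $S\times_jZ_j^\dagger=0$ for all $j$. Hence $\mathcal N_0:=\ker\mu_B\cap\mathcal N_S$ lies in the null space of $H_t$. Write $\mathcal Z=(\ker\mu_B)^\perp\oplus E\oplus\mathcal N_0$ with $E\subset\ker\mu_B$. For small $t\neq0$, the form $H_t$ is positive definite on the first summand and negative definite on the second, and thus non-degenerate on their sum. Its determinant on this sum is a polynomial in $t$. So the null space of $H_t$ equals $\mathcal N_0$ for all but finitely many $t$.

Choose such a $t$ so close to $1$ that $\Lambda_t$ is a local diffeomorphism at $T^0$. We replace $\mathcal O$ by a small neighborhood of $T:=\Lambda_t(T^0)$ and compose the selection of critical points with $\Lambda_t^{-1}$. From now on, all blocks refer to this $T$ and to $P^T$.

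\smallskip
\emph{Step 2: We have $\mathcal N_S^\perp\cap\ran\mu_B^*\subset\mu_B^*(\mathrm T_S\mathcal R_a)$.}
Let $\dot S\in\mathcal C$ satisfy $\mu_B^*\dot S\in\mathcal N_S^\perp$. By \eqref{Nperp}, there is $\dot B\in\mathcal B$ with
\[
\mu_B^*\dot S+\mu_{\dot B}^*S=0.
\]
Let $\dot T$ have the blocks $\dot S$ and $\dot B$, all others being zero. For small real $\tau$, let $Z(\tau)$ be the coordinate of $P^{T+\tau\dot T}$ in the chart around $P^T$. The gradient of $\rho_{T+\tau\dot T}$ at $Z=0$ is
\[
2\mu_{B+\tau\dot B}^*(S+\tau\dot S)=O(\tau^2).
\]
Differentiating the critical point equation at $\tau=0$ therefore shows that $Z'(0)$ lies in the null space of the Hessian. By Step 1, $\mu_B(Z'(0))=0$. The core of $T+\tau\dot T$ at $Z(\tau)$ is a $C^1$ curve in $\mathcal R_a$ with initial velocity $\dot S+\mu_B(Z'(0))=\dot S$. Thus $\dot S\in\mathrm T_S\mathcal R_a$.

\smallskip
\emph{Step 3.} The space $\mathcal N_S^\perp\cap\ran\mu_B^*=(\mathcal N_S+\ker\mu_B)^\perp$ has codimension $\nu\le k_0-k$ in $\mathcal N_S^\perp$. Together with Step 2, this contradicts Lemma \ref{transv}.
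\end{proof}

\begin{rem}\label{rankone}
If all $m_j=1$, then no genericity is needed. At a critical point with $S\ne0$ we have $\mathcal N_S=0$ and $\rank\mu_B\le k-1$, so $\nu\ge d-k+1$. This case is just the argument of \cite{bott}.
\end{rem}

For projectors of higher rank, genericity cannot be dropped.

\begin{ex}\label{flat}
Let $r=2$, $m_j=2$, $n_j=5$ and $k=k_0=3$. Choose six vectors $x_1,x_2,x_3,y_1,y_2,y_3\in\C^3$, any three of which are independent, and a vector $s\ne0$ orthogonal to $x_1$ and $y_1$. Writing $Z_1=(z_{il})$ and $Z_2=(w_{il})$, define $T$ by $F=S+\mu_B$ with the entries
\[
\begin{array}{ll}
F_{11}=s+z_{11}x_1+w_{11}y_1,& F_{12}=z_{12}x_2+z_{13}x_3+w_{21}y_1,\\[1mm]
F_{21}=z_{21}x_1+w_{12}y_2+w_{13}y_3,& F_{22}=z_{22}x_2+z_{23}x_3+w_{22}y_2+w_{23}y_3.
\end{array}
\]
Then $\mu_B^*S=0$, and the first rows of $Z_1$ and $Z_2$ vanish on $\ker\mu_B$. These rows are thus $O(\delta)$, where $\delta:=\|\mu_B(Z)\|$. For $\|Z\|\le1$, the matrices $W_j:=(I+Z_jZ_j^\dagger)^{-1}$ satisfy $W_j\succeq I/2$, $W_j\mathrm e_1=\mathrm e_1+O(\delta)$ and $\mathrm e_1^\top W_j\mathrm e_1=1+O(\delta^2)$. For $\|s\|\le1$, formula \eqref{chart} gives
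\[
\rho_T(P(Z))\ge\|s\|^2+\big(\tfrac14-C\|s\|\big)\delta^2,
\]
with $C$ independent of $s$. For small $s$, the point $Z=0$ is a local minimizer with positive value, although $\min\rho_T=0$.
\end{ex}

\subsection{Applications}
Flat minima of this kind never form a spurious valley.

\begin{cor}\label{novalley}
If $A\succeq0$ and $\rank A\le k_0$, then $\rho_A$ has no spurious valley. Consequently, if the smallest (largest) eigenvalue of a Hermitian matrix $A$ has multiplicity at least $N-k_0$, then every strict local minimizer (maximizer) of $\rho_A$ is global.
\end{cor}
\begin{proof}
By Lemma \ref{valley}, a spurious valley would give spurious local minimizers on a non-empty open subset of $\mathcal T$. Theorem \ref{index} excludes this.
\end{proof}

\begin{cor}\label{flow}
Let $k\le k_0$ and let $T$ be generic. For almost every starting point, the flow of $-\operatorname{grad}\rho_T$ converges to a zero of $\rho_T$.
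\end{cor}
\begin{proof}
Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point \cite{loj}. By Theorem \ref{index}, at a critical point with positive value the derivative of the time-one map has an eigenvalue greater than $1$. For a diffeomorphism, the points whose orbits converge to fixed points of this kind form a null set \cite{lee}.
\end{proof}

Thus, for generic data, descent finds the product vectors of \cite{par,wal} and the isotropic subspaces of \cite{cxy} in the entire range in which they are guaranteed to exist.

\section{The generalized Rayleigh-quotient beyond the critical rank}

\subsection{Sharpness of the threshold}
Unless stated otherwise, blocks and coordinates now refer to $\Pi$. The map $\mu_B$ may have a kernel even if $k>k_0$, so we need a criterion which allows a degenerate Hessian.

\begin{lem}\label{crit}
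Let $\Pi$ be a critical point of $\rho_T$ which is not a global minimizer. Suppose that $\dim\ker\mu_B^*=e_k$ and that $H$ is positive definite on $\mathcal Z':=(\ker\mu_B)^\perp$. Then there are tensors with a spurious valley arbitrarily close to $T$.
\end{lem}
\begin{proof}
Write $T=T_0+S$ with $T_0\in\mathcal L$. The singular locus of $\mathcal Y=\mathcal G\mathcal L$ is a proper closed $\mathcal G$-invariant subvariety. Hence the smooth points of $\mathcal Y$ lying in $\mathcal L$ are dense in $\mathcal L$. Since $\mu_B$ has the largest possible rank, $\ker\mu_B^*$ and $\mathcal Z'$ vary continuously under small changes of $T_0$. We can therefore perturb $T_0$ and $S$, keeping all hypotheses, so that $T_0$ is a smooth point of $\mathcal Y$.

Consider the map
\[
\psi:\mathcal Z'\times\mathcal L\to\mathcal Y,\qquad
\psi(Z,T'):=T'\cdot\left(\begin{bmatrix}I&-Z_j\\0&I\end{bmatrix}\right)_j.
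\]
It satisfies $\psi(Z,T')\cdot P(Z)=0$. Its differential at $(0,T_0)$ is the identity on $\mathcal L$ and has core component $-\mu_B$ on $\mathcal Z'$, so it is injective. By Lemma \ref{Y}, the dimensions agree, and $\psi$ parametrizes a neighborhood of $T_0$ in $\mathcal Y$. For small $Z\ne0$ in $\mathcal Z'$,
\[
\|T-\psi(Z,T')\|^2\ge\|(T-\psi(Z,T'))\cdot P(Z)\|^2=\rho_T(P(Z))>\|S\|^2.
\]
Moreover, $\|T-\psi(0,T')\|^2=\|S\|^2+\|T_0-T'\|^2$. Thus $T_0$ is an isolated point of
\[
\mathcal Y_0:=\{Y\in\mathcal Y\;|\;\|T-Y\|\le\|S\|\}.
\]
The continuous map $P\mapsto T-T\cdot P$ sends $\{\rho_T\le\|S\|^2\}$ into $\mathcal Y_0$ and $\Pi$ to $T_0$. It is therefore constant on the component through $\Pi$. On this component $\rho_T=\|S\|^2>\min\rho_T$, so it is a spurious valley.
\end{proof}

\begin{thm}\label{main}
Let $r\ge3$, or let $r=2$ and assume \eqref{half}. For $k\ge1$, the following are equivalent:

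$(a)$ $k\le k_0$;

$(b)$ for every $A\succeq0$ of rank at most $k$, the function $\rho_A$ has no spurious valley;

$(c)$ for generic $T\in\mathcal T$, every local minimizer of $\rho_T$ is global.

\noindent
If $k>k_0$, then the tensors with a spurious valley form a non-empty open set. Under \eqref{half}, condition $(a)$ reads
\[
k\,m_1\cdots m_r\le\sum_{j=1}^rm_j(n_j-m_j).
\]
\end{thm}
\begin{proof}
By Section 3, $(a)$ implies $(b)$ and $(c)$. The last statement is Proposition \ref{maxrank}. Let $k>k_0$. By Lemma \ref{valley}, it remains to find one tensor to which Lemma \ref{crit} applies. Fix $B$ with $\dim\ker\mu_B^*=e_k>0$, and take $0\ne S\in\ker\mu_B^*$. Then $\Pi$ is critical, whatever the other blocks are.

Let $r\ge3$. Put $Q_{ij}=0$ and scale $S$ down until \eqref{H} is positive definite on $\mathcal Z'$. Choose unit vectors $x_j\in\C^{m_j}$, $j=1,2,3$, such that
\[
S':=S\times_1x_1x_1^\dagger\times_2x_2x_2^\dagger\times_3x_3x_3^\dagger\ne0.
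\]
As $S'$ is an orthogonal projection of $S$, we have $\|S-S'\|<\|S\|$. Put $Z_j:=x_j\mathrm e_1^\top$ for $j\le3$ and $Z_j:=0$ otherwise. Define the block with $V_j^\dagger$ exactly in the modes $1,2,3$ as
\[
-\varepsilon^{-3}\,S\times_1Z_1^\dagger\times_2Z_2^\dagger\times_3Z_3^\dagger,
\]
and let all remaining blocks vanish. This does not affect $H$, and
\[
F(\varepsilon Z)=S+\varepsilon\mu_B(Z)-S'.
\]
For small $\varepsilon>0$, formula \eqref{chart} shows that $\Pi$ is not a global minimizer.

Let $r=2$ and $c_j\ge m_j$. Put $Z_j:=[I\;0]$ and
\[
Q_{12}:=-(S+\mu_B(Z))\times_1Z_1^\dagger\times_2Z_2^\dagger.
\]
Then $F(Z)=0$, so $\Pi$ is not a global minimizer. Since $Q_{12}$ stays bounded as $S\to0$, the form $H$ is positive definite on $\mathcal Z'$ for small $S$.
\end{proof}

For two factors some restriction is necessary.

\begin{ex}\label{svd}
Let $r=2$, $m_j=2$ and $n_j=3$. An invertible $3\times3$ matrix has no $2\times2$ zero block, so $k_0=0$, although $d=M$. For $k=1$ we have $\rho_T(P)=\|P_1TP_2^\top\|^2$. For fixed $P_2$, this is a classical Rayleigh-quotient in $P_1$. Its sublevel sets are connected, and its minimum is the least value of $\|Tz\|^2$ over unit vectors $z\in\ran P_2^\top$.

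Thus $P\mapsto\ran P_2^\top$ maps the compact set $\{\rho_T\le\gamma\}$, with connected fibers, onto the set of planes containing a line from the connected set $\{[z]\;|\;\|Tz\|^2\le\gamma\|z\|^2\}$. This set of planes is connected, and hence so is $\{\rho_T\le\gamma\}$. There are no spurious valleys at rank $k_0+1$.
\end{ex}

\subsection{The number of spurious minimizers}
Assume \eqref{half} and put
\[
b:=\max_j\Big\lceil\frac{m_j^2}{M}\Big\rceil,\qquad w_j:=\frac{bM}{m_j},\qquad
\ell_j:=\Big\lfloor\frac{n_j-2m_j}{w_j}\Big\rfloor,\qquad \ell:=\sum_j\ell_j.
\]
Note that $w_j\ge m_j$.

\begin{thm}\label{many}
Assume \eqref{half} and let $k>k_0$. For all $T$ in a non-empty open subset of $\mathcal T$, the function $\rho_T$ has at least
\begin{equation}\label{count}
\frac{\ell!}{\ell_1!\cdots\ell_r!}-1
\end{equation}
non-degenerate spurious local minimizers. If all $m_j=1$, then this also holds with $\ell_j:=n_j-1$.
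\end{thm}
\begin{proof}
We first construct a tensor with many non-degenerate zeros. Put $c_j':=c_j-\ell_jw_j$ and $k':=k-b\ell$. Then
\[
k'M-\sum_jm_jc_j'=kM-d>0.
\]
Split $Z_j=[Z_j'\;Z_j'']$ into $c_j'$ and $\ell_jw_j$ columns. Since $c_j'\ge m_j$, Proposition \ref{maxrank} provides $B'$ with $k'$ slices such that $Z'\mapsto\mu_{B'}(Z')$ is injective. In the variant $\ell_j=n_j-1$, all $c_j'$ vanish and injectivity is trivial.

For $s=1,\dots,\ell$, put
\[
L_{js}(Z):=D_{js}+Z_j''E_{js},\qquad D_{js}\in\C^{m_j\times w_j},\quad E_{js}\in\C^{\ell_jw_j\times w_j},
\]
and let $G\in\C^{b\times w_1\times\dots\times w_r}$. Each $L_{js}$ is the product of $[I\;Z_j]$ with a constant matrix. Hence there is a tensor $T\in\mathcal T$ whose map \eqref{F} consists of the following groups of slices:
\[
F(Z)=\Big(\mu_{B'}(Z'),\;G\cdot(L_{j1}(Z))_j,\;\dots,\;G\cdot(L_{j\ell}(Z))_j\Big).
\]
Let $\sigma:\{1,\dots,\ell\}\to\{1,\dots,r\}$ take each value $j$ exactly $\ell_j$ times. We make three successive generic choices, which work for all such $\sigma$ at once.

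For generic $E_{js}$, the square linear system
\[
Z'=0,\qquad L_{\sigma(s)s}(Z)=0\quad(s=1,\dots,\ell)
\]
has a unique solution $Z^\sigma$. This solution does not depend on the $D_{is}$ with $i\ne\sigma(s)$. For generic $D_{is}$, the matrices $L_{is}(Z^\sigma)$ with $i\ne\sigma(s)$ therefore have full row rank $m_i$. Finally, fix $s$ and multiply $G$ by these matrices in all modes $i\ne j:=\sigma(s)$. The mode-$j$ unfolding of the result is a $w_j\times w_j$ matrix, and every such matrix arises from some $G$. It is thus invertible for generic $G$.

Clearly $F(Z^\sigma)=0$. If $DF(Z^\sigma)\dot Z=0$, then $\dot Z'=0$ and $\dot Z_j''E_{js}=0$ whenever $j=\sigma(s)$, so $\dot Z=0$. By \eqref{chart}, $P^\sigma:=P(Z^\sigma)$ is a zero of $\rho_T$ with positive definite Hessian.

If $\sigma\ne\sigma'$, choose $s$ with $j:=\sigma(s)\ne\sigma'(s)$. Then $L_{js}(Z^{\sigma'})-L_{js}(Z^\sigma)$ has rank $m_j$, and so does $Z_j^{\sigma'}-Z_j^\sigma$. Consequently,
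\begin{equation}\label{disjoint}
\ran P_j^\sigma\cap\ran P_j^{\sigma'}=0.
\end{equation}

It remains to separate the values by a perturbation. In the chart around $P^\sigma$, with the blocks taken at $P^\sigma$,
\[
\rho_{T+\varepsilon\dot T}(P(Z))=\|\varepsilon\dot S+\mu_B(Z)\|^2+O\big((|\varepsilon|+\|Z\|)^3\big),
\]
where $\dot S$ is the core of $\dot T$ and $\mu_B$ is injective. For small $\varepsilon$, there is thus a non-degenerate local minimizer near $P^\sigma$ with value $\varepsilon^2\|\pi_\sigma\dot T\|^2+O(\varepsilon^3)$. Here $\pi_\sigma$ is the orthogonal projector onto $\ker\mu_B^*$, viewed as a subspace of $\C^k\otimes\ran P_1^\sigma\otimes\dots\otimes\ran P_r^\sigma$.

These subspaces have dimension $kM-d>0$ and are pairwise distinct by \eqref{disjoint}. For generic $\dot T$ and small $\varepsilon\neq0$, the local minimizers therefore have pairwise distinct values, and at most one of them is global. This persists under small changes of the tensor.
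\end{proof}

If all $(m_j,n_j)$ equal $(m,n)$, and $n\to\infty$ with $m$ and $r$ fixed, then $b=1$ and $\ell=k_0-O(1)$. The bound \eqref{count} is then $r^{k_0-O(\log k_0)}$.

\subsection{Real Grassmannians}
Formulas \eqref{F}--\eqref{H} remain valid over $\R$, but the comparison of $Z$ with $\mathrm iZ$ is lost. The next result should be compared with Remark \ref{rankone}.

\begin{prop}\label{real}
Let $r\ge3$ and $m_j=1$ for all $j$, and restrict $\rho_A$ to real projectors. Then $\rho_A$ is free of spurious local minimizers for all real $A\succeq0$ of rank at most $k$ if and only if $k\le\max_j(n_j-1)$.
\end{prop}
\begin{proof}
Let $k\le c_j$ and consider a critical point with $S\ne0$. The map $\mu_B$ sends the $j$-th summand $\R^{c_j}$ of $\mathcal Z$ into the hyperplane $S^\perp\subset\R^k$. It thus annihilates some $Z\ne0$ in this summand, and $H(Z)=-\|S\|^2\|Z\|^2<0$.

If $k>c_j$ for all $j$, regard each $Z_j$ as a vector $z_j\in\R^{c_j}\subset\R^{k-1}$ with first coordinate $z_{j1}$. Define $T$ by the multi-affine map
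\[
F(Z):=\Big(\tfrac12-2\sum_{i<j}\langle z_i,z_j\rangle,\;\sum_jz_j\Big)+z_{11}z_{21}z_{31}\,v,\qquad v\in\R^k.
\]
Then $\Pi$ is a critical point with value $1/4$, and $H(Z)=\frac34\|Z\|^2$. Choosing $v$ such that $F$ vanishes at $z_1=\dots=z_r=\mathrm e_1$ makes this local minimizer spurious.
\end{proof}

\section{Appendix}
We prove Proposition \ref{maxrank} by stratifying the cokernel of $\mu_B$ according to rank, a method used by Schofield \cite{sch} and by Debarre and Manivel \cite{dm}. For the known cases of the formula for $k_0$, see the Introduction. All dimensions are complex.

\begin{proof}
Suppose that $e_k>0$. We have to show that the generic nullity $h:=e_k+d-kM$ of $\mu_B$ is zero. After conjugation, $\ker\mu_B^*$ is the space of all $\phi\in\mathcal C$ with
\begin{equation}\label{coker}
\phi_{(j)}B_j^\top=0,\qquad j=1,\dots,r.
\end{equation}
Over a dense Zariski open subset of $\mathcal B$, these spaces form a vector bundle $\mathcal E$ of rank $e_k$. Let $a$ be the multilinear rank of a generic element of $\mathcal E$, and put
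\[
u_j:=m_j-a_j,\qquad x_j:=u_j/a_j,\qquad p:=ka_1\cdots a_r.
\]
The pairs $(\phi,B)\in\mathcal R_a\times\mathcal B$ satisfying \eqref{coker} form a vector bundle over $\mathcal R_a$ of rank $\dim\mathcal B-\sum_ja_jc_j$. Its intersection with $\mathcal E$ is open and dense in both bundles. Comparing dimensions by means of \eqref{dimR} gives
\begin{equation}\label{e}
e_k=p-\sum_ja_j(c_j-u_j).
\end{equation}
By \eqref{half} we have $c_j-u_j\ge a_j$, and hence
\begin{equation}\label{squares}
\sum_ja_j^2<p.
\end{equation}

Next, we claim that for each $j$
\begin{equation}\label{det}
a_j(c_j+a_j)-p\le\sum_{i\ne j}a_iu_i.
\end{equation}
We may assume that the left-hand side is positive. The rows of $\phi_{(j)}$ lie in the space $\C^k\otimes\bigotimes_{i\ne j}S_i$ of dimension $p/a_j$, where $S_i:=\ran\phi_{(i)}$. By \eqref{coker}, the restriction of $B_j$ to this space has nullity at least $a_j$. For fixed subspaces $S_i$, this is a determinantal condition on $B_j$ of codimension $a_j(c_j-p/a_j+a_j)$. A generic $B_j$ satisfies it for some $(S_i)_{i\ne j}$, and these tuples form a variety of dimension $\sum_{i\ne j}a_iu_i$. This proves \eqref{det}.

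Finally, $kM=p\prod_j(1+x_j)$ and $a_iu_i=a_i^2x_i$. From \eqref{e}, \eqref{det} and \eqref{squares} we obtain
\begin{align*}
h&=\sum_jx_j\,a_j(c_j+a_j)-(kM-p)\\
&\le\sum_jx_j\Big(p+\sum_{i\ne j}a_i^2x_i\Big)-p\Big(\sum_jx_j+\sum_{i<j}x_ix_j\Big)\\
&=\sum_{i<j}x_ix_j(a_i^2+a_j^2-p)\le0.
\end{align*}
Thus $\mu_B$ has maximal rank for generic $B$. It is then surjective if and only if $kM\le d$, and Lemma \ref{Y} gives $k_0=\lfloor d/M\rfloor$.
\end{proof}

\end{document}
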